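# Approximating Maximum Clique after Peeling: The Limits of ρ-Annealing and Local Search on Random Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

*Peeling* a graph means repeatedly deleting a vertex of minimum degree. It is how steepest descent in the Hopfield-clique network begins when all units start ON. Peeling reads every edge, so lower bounds based on unexamined edges do not apply to the search that follows it. We bound that search on the random graph $G(N,p)$ with $p$ fixed.

An algorithm that is given the entire peeling order, and may then read $Q\ge\log N$ adaptively chosen rows of the adjacency matrix, with high probability finds no clique larger than $\log_{1/p}N+O(\sqrt{\log N\log Q})$, whatever its running time. For $Q=N^{o(1)}$, the density it can reach on $c\log N$ vertices is asymptotically no more than that of a greedy algorithm which ignores the order.

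As a consequence, Jagota's ρ-annealing returns a clique of asymptotically half the maximum size, after at most $N+(\log N)^{O(1)}$ switches. This holds for every decreasing schedule that keeps a fixed distance from the critical value $\rho=-p/(1-p)$. The main tool is an edge switching that leaves the whole peeling order unchanged.

## 1 Cliques, Peeling and Random Graphs

A *clique* is a set of pairwise adjacent vertices. The *density* of a vertex set is the fraction of its pairs that are edges. In the random graph $G=G(N,p)$, each pair from an $N$-set $V$ is an edge independently with probability $p$. Throughout, $p\in(0,1)$ is fixed, $q=1-p$, $b=1/p$, and $\log$ is the natural logarithm.

The largest clique of $G$ has about $2\log_bN$ vertices [2]. The naive greedy algorithm, which keeps adding a vertex adjacent to all those already chosen, finds about $\log_bN$ [10]. Karp [13] asked whether an efficient algorithm can do better by a constant factor.

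Jagota [11] proposed several Hopfield network dynamics for this problem. Two of them start from the whole graph and peel it:

- Steepest descent, $SD(V)$, peels down to a clique and then extends it.
- ρ-annealing tightens the clique constraint gradually, so that deleted vertices can return and displace others.

Both did markedly better than naive greedy in his experiments. On 400-vertex graphs with $p=0.9$, they averaged 43.80 and 44.58 vertices, against 36.12. Peeling remains a standard first step in clique and near-clique heuristics (see [14, 19]).

Does this global first step tell the subsequent search where a large clique is? It might, since the order carries about $N\log N$ bits and naming a maximum clique takes only $O(\log^2N)$. We prove the following, each with probability $1-N^{-\omega(1)}$.

1. **Cliques (Theorem 1).** The peeling order and $Q\ge\log N$ adaptively chosen rows yield no clique larger than $\log_bN+O(\sqrt{\log N\log Q})$. Beating naive greedy by a constant factor therefore takes $N^{\Omega(1)}$ rows. That many suffice without the order, if running time is unrestricted.

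2. **Near-cliques (Theorem 2).** With the order and $N^{o(1)}$ rows, the best density attainable on $c\log N$ vertices is asymptotically an explicit value $\theta(c)$. A greedy algorithm attains it without the order.

3. **ρ-annealing (Theorem 3).** Under any decreasing schedule that keeps a fixed distance from $\rho=-p/q$, however slow, the clique returned has size $\log_bN+O(\sqrt{\log N\log\log N})$. The number of switches is at most $N+(\log N)^{O(1)}$. For these graphs and schedules, this gives the linear bound conjectured in [11].

The restriction in item 3 matters. The doubling schedule used in [11] satisfies it at $p=0.9$. At $p=1/2$ that schedule contains the critical stage $\rho=-1$, and our theorem applies only if this stage is omitted or shifted.

**Earlier work.** The closest lower bounds concern algorithms that make their decisions without the whole graph in view.

Jerrum [12] and Chen, Mossel and Zadik [3] treat the Metropolis process on cliques. Feige, Gamarnik, Neeman, Rácz and Tetali [6] treat algorithms with a limited number of edge queries and rounds, and Csóka and Pongrácz [4] extend this to dense subgraphs. Gamarnik, Kızıldağ and Warnke [8] prove that greedy is asymptotically optimal among online algorithms that look ahead at only a small fraction of the pairs in their output. Their class and ours are incomparable. Ours receives advice computed from every edge, and makes no irrevocable decisions.

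Feige and Ron [7] show that peeling recovers a planted clique of size $C\sqrt N$. Gheissari, Jagannath and Xu [9] prove the same for gradient descent from the full vertex set, with essentially the energy function of [11]. They also show that descent from the empty set fails. In the planted model, then, the global start is decisive. In the unplanted model we show that it gives no leading-order gain to the searches considered here.

## 2 The Network and the Search Model

Write $d(v,S)$ for the number of neighbors of $v$ in $S$, $e(S)$ for the number of edges inside $S$, and $e(X,Y)$ for the number of edges between disjoint sets $X$ and $Y$. The *row* of a vertex is its set of neighbors.

An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $N^{-\omega(1)}$. Constants depend only on $p$ and on parameters declared fixed, and $N$ is large.

**The network.** The Hopfield-clique network [11] has one unit for each vertex. Edges have weight 1, non-edges have weight $\rho=-\gamma<0$, and every unit has bias $w_0\in(0,1)$. A state is the set $S$ of ON units. With $\alpha=\gamma/(1+\gamma)$, the energy and the input to a unit $v$ are

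$$E(S)=(1+\gamma)\Big(\alpha\tbinom{|S|}2-e(S)\Big)-w_0|S|,\qquad n_v=(1+\gamma)\big(d(v,S)-\alpha|S\setminus\{v\}|\big)+w_0. \tag{1}$$

Switching OFF a unit with $n_v<0$, or switching ON a unit with $n_v>0$, lowers the energy by $|n_v|$. *Steepest descent* makes a best such switch until none is available. The state is then *stable*. For $\gamma>N$, the stable states are the maximal cliques.

A *schedule* is a sequence $0<\gamma_1<\dots<\gamma_R$ with $\gamma_R>N$. *ρ-annealing* starts from $V$ and runs steepest descent to stability at each $\gamma_i$ in turn. The case $R=1$ includes $SD(V)$.

**Peeling.** Put $V_N=V$. For $t=N,\dots,1$, let

$$d_t(x)=d(x,V_t),\qquad \delta_t=\min_{x\in V_t}d_t(x).$$

Choose $v_t\in V_t$ attaining this minimum, and put $V_{t-1}=V_t\setminus\{v_t\}$. Time runs downward, and we call $t$ the *position* of $v_t$. The *peeling record* consists of all the $v_t$, all the $\delta_t$, and all the degrees in $G$.

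In both peeling and descent, each step breaks ties by a linear order on $V$. These orders may differ between steps, but are chosen independently of $G$. This includes lexicographic and uniformly random tie-breaking. We condition on the orders throughout.

**Definition 1** *A $Q$-search is given the peeling record and queries distinct vertices $u_1,\dots,u_Q$. Each query reveals the row of that vertex, and may depend arbitrarily on the record and the earlier answers. We write $T=\{u_1,\dots,u_Q\}$.*

Our bounds are uniform over searches, so by conditioning we may assume that a search is deterministic. We bound the cliques and dense sets inside $T$. This loses nothing, since a search can finish by querying the $O(\log N)$ vertices of its output.

The rows of the ON units determine all inputs in (1). So any dynamics that starts from $V_m$, chooses its moves from the states and inputs it has seen, and makes $j$ switches is an $(m+j)$-search. Uphill moves and memory are allowed.

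## 3 Random Graphs with Given Degrees

We need three estimates for uniformly random graphs with prescribed degrees. Estimates of this kind, and the switching method, are well known [15, 16]. We give direct proofs of the forms we use.

A degree sequence $\mathbf d$ on $t$ vertices is *$K$-balanced* if $|d_x-pt|\le Kt^{2/3}$ for all $x$. Let $g(\mathbf d)$ count the graphs with degrees $\mathbf d$, and let $\mathbf 1_Z$ be the indicator vector of $Z$. In this section $K$ is fixed and $t$ is large.

**Lemma 1** *If $\mathbf d$ is $K$-balanced, $g(\mathbf d)>0$ and $u\ne v$, then*
$$g(\mathbf d-\mathbf 1_u+\mathbf 1_v)=(1+O(t^{-1/3}))\,g(\mathbf d).$$

**Proof:** Let $\Delta$ be the set of vertices, other than $u$ and $v$, that are adjacent to exactly one of them. Let $g_j$ count the graphs with degrees $\mathbf d$ and $|\Delta|=j$. We first show that $\Delta$ is usually large.

Take such a graph with $j\le\zeta t$, where $\zeta>0$ is a small constant. Let $A$ and $B$ be the sets of common neighbors and common non-neighbors of $u,v$. Consider triples $x\in A$, $y\in B$, $z\notin\{u,v,x\}$ in which $yz$ is an edge and $xz$ is not.

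Since $|A|\ge d_u-j-1$ and $d(z,A)+d(z,B)\le d_z$, the number of triples is at least

$$\sum_z d(z,B)\big(|A|-d(z,A)\big)-3t^2\ \ge\ \sum_z d(z,B)^2-(\zeta+o(1))t^3 .$$

Also $\sum_zd(z,B)=\sum_{y\in B}d_y\ge(q-\zeta-o(1))pt^2$. By Cauchy–Schwarz, there are at least $p^2q^2t^3/2$ triples when $\zeta$ is small.

Replacing $ux,yz$ by $uy,xz$ preserves the degrees and adds $x,y$ to $\Delta$. Each resulting graph arises in at most $(j+2)^2t$ ways. Hence $g_j\le g_{j+2}/2$ for $j\le\zeta t$, if $\zeta$ is small enough. So all but an $e^{-\Omega(t)}$ fraction of the graphs have $|\Delta|\ge\zeta t/2$.

Now group graphs into *classes* by fixing $\Delta$ and all adjacencies except those between $\{u,v\}$ and $\Delta$. Suppose a class with $|\Delta|=j$ contains a graph with degrees $\mathbf d$, and put $i=(j+d_u-d_v)/2$. The class then contains $\binom ji$ graphs with degrees $\mathbf d$ and $\binom j{i-1}$ graphs with degrees $\mathbf d-\mathbf 1_u+\mathbf 1_v$. For $j\ge\zeta t/2$, the ratio of these numbers is $1+O(t^{-1/3})$.

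This proves the lower bound. The upper bound follows by applying it to the new sequence, with $u$ and $v$ exchanged. □

In the next two lemmas, $H$ is uniform among the graphs with a given $K$-balanced degree sequence.

**Lemma 2** *Let $w$ be a vertex and $A$ a set of at most $2t/3$ other vertices. From the row of $w$ and independent extra randomness, one can construct independent uniform variables $U_x\in[0,1]$, $x\in A$, with the following property. For some $\epsilon=O(t^{-1/3})$, except with probability $\exp(-\Omega(t^{1/3}))$,*
$$\mathbf 1\{U_x\le p-\epsilon\}\le\mathbf 1\{wx\in H\}\le\mathbf 1\{U_x\le p+\epsilon\}\quad\text{for all }x\in A.$$

**Proof:** The probability that $w$ has row $Z$ is proportional to $g(\mathbf d'-\mathbf 1_Z)$, where $\mathbf d'$ omits the entry of $w$. By Lemma 1, exchanging one element of $Z$ changes this probability by a factor $1+O(t^{-1/3})$.

Expose the pairs $wx$, $x\in A$, one at a time. After $i$ answers, let $r_i$ be the proportion of the $t-1-i$ unexposed vertices that are adjacent to $w$. It is determined by the answers. The conditional adjacency probabilities of these vertices average to $r_i$ and agree up to a factor $1+O(t^{-1/3})$. So each is $r_i+O(t^{-1/3})$.

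If the next answer is $\xi\in\{0,1\}$, then $r_{i+1}-r_i=(r_i-\xi)/(t-2-i)$. This increment is $O(1/t)$ and has conditional mean $O(t^{-4/3})$. By Azuma's inequality, all the $r_i$ are $p+O(t^{-1/3})$, except with the stated probability.

Finally, represent each answer as the indicator that $U_x$ is at most its conditional probability. □

In particular, $\Pr[wx\in H]=p+O(t^{-1/3})$. Splitting an arbitrary set $A\not\ni w$ in half and using Hoeffding's inequality also gives

$$d(w,A)=p|A|+O(t^{2/3})\quad\text{except with probability }\exp(-\Omega(t^{1/3})). \tag{2}$$

**Lemma 3** *For distinct $u,v,w$, we have $\Pr[wu\in H]-\Pr[wv\in H]=\kappa\,(d_u-d_v)/t$ for some $\kappa\ge3/4$.*

**Proof:** Within a class from the proof of Lemma 1, the neighbors of $u$ in $\Delta$ form a uniform subset of size $(|\Delta|+d_u-d_v)/2$. So the identity holds with
$$\kappa=t\,\mathbb E\big[\mathbf 1\{w\in\Delta\}/|\Delta|\big],$$
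where $0/0$ is read as 0.

Expose the row of $u$, and then the row of $v$ in $H-u$, which is uniform given its degrees. Lemma 2 and (2) show that $\Pr[w\in\Delta]=2pq+o(1)$, and that $|\Delta|=(2pq+o(1))t$ with probability $1-o(1)$. Hence $\kappa\ge1-o(1)$. □

## 4 Peeling Dynamics

Let $\mathcal F_t$ be generated by the sets $V_s$ and the degrees in $G[V_s]$ for $s\ge t$, together with all pairs that have an end outside $V_t$. It determines $v_t$.

Replacing $G[V_t]$ by another graph with the same degrees changes neither this history nor the probability of $G$. So, given $\mathcal F_t$, the graph $G[V_t]$ is uniform with its degrees. This observation is standard for sparse graphs (see [17]).

### 4.1 Degrees during Peeling

Call time $t$ *balanced* if the degree sequence of $G[V_t]$ is 1-balanced.

**Lemma 4** *W.o.p. every time $t\ge\log^{12}N$ is balanced.*

**Proof:** Put
$$\Phi_t=\sum_{u\ne v\in V_t}\cosh\frac{d_t(u)-d_t(v)}{\sqrt t}$$
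if all times $s>t$ are balanced, and $\Phi_t=0$ otherwise.

Suppose that $t$ is balanced, and condition on $\mathcal F_t$. For $u,v\in V_{t-1}$, let $x$ and $x'$ be the arguments of $\cosh$ at times $t$ and $t-1$. Then $|x'-x|=O(t^{-1/2})$. By Lemma 3, $\mathbb E[x'-x]=-\kappa'x/t$, where $\kappa'\ge 3/4-1/2-o(1)\ge1/5$. Taylor's theorem gives

$$\mathbb E\cosh x'\le\cosh x-\frac{x\sinh x}{5t}+\frac{C\cosh x}t\le\Big(1-\frac4t\Big)\cosh x+\frac{C'}t,$$

because $(C+4)\cosh x-\frac15x\sinh x$ is bounded above.

Dropping the pairs that contain $v_t$ only decreases the sum. Hence $\mathbb E\Phi_{t-1}\le(1-4/t)\mathbb E\Phi_t+C't$. Since $\mathbb E\Phi_N=O(N^2)$, induction gives $\mathbb E\Phi_t=O(t^2)$.

By Markov's inequality, w.o.p. $\Phi_t<\cosh(t^{0.1})$ for all $t\ge\log^{12}N$. Also, w.o.p. the density of $V$ is $p+O(N^{-0.4})$.

Assume both events, and suppose that the largest unbalanced time $t$ is at least $\log^{12}N$. For each $s\ge t$, the degrees in $G[V_s]$ differ by at most $s^{0.6}$. Deleting $v_s$ changes the density by $(\bar d_s-\delta_s)/\binom{s-1}2=O(s^{-1.4})$, where $\bar d_s$ is the average degree. So $V_t$ has density $p+O(t^{-0.4})$, and its degrees are $pt+O(t^{0.6})$. Thus $t$ is balanced, a contradiction. □

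Below we apply Lemma 2 at successive times $t\ge\log^{12}N$. Its uniform variables at different times are independent, because those built from the row of $v_t$ carry no information about $G[V_{t-1}]$ beyond $\mathcal F_{t-1}$. If an unbalanced time occurs, we continue the construction with independent dummy variables. By Lemma 4, this affects probabilities by only $N^{-\omega(1)}$.

### 4.2 Vertices of Nearly Minimum Degree

**Lemma 5** *W.o.p., for every $t$ and every integer $\ell\ge\log N$, at most $\ell^{12}$ vertices $x\in V_t$ have $d_t(x)\le\delta_t+\ell$.*

**Proof:** We may assume $t>\ell^{12}$. Put $h=\ell^3$. The idea is that if many vertices were just above the minimum, the last $h$ deletions would have pushed many below it.

*A smoothing estimate.* Fix $\pi\in\{p,q\}$, a number $0\le\epsilon\le1/h$, and at most $N$ integers $c_x$. Suppose that $B_x^-\le B_x\le B_x^+$, where each of the two families $(B_x^\pm)$ consists of independent $\mathrm{Bin}(h,\pi\pm\epsilon)$ variables. We claim that w.o.p., for all integers $0\le a\le N$,

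$$\#\{x:c_x-B_x\le a+\ell\}\le C\big(\#\{x:c_x-B_x<a\}+h\big). \tag{3}$$

For $|i-\pi h|\le\ell^2+1$, we have $\Pr[B_x^+=i]\le C_1\Pr[B_x^-=i+\ell+1]$. Indeed, changing the success probability costs a factor $(1+O(\epsilon))^h=O(1)$, and each of the $\ell+1$ unit shifts costs a factor $1+O(1/\ell)$. The remaining values of $i$ have total probability at most $2e^{-2\ell}\le2N^{-2}$.

Let $\mu^+$ be the mean of $\#\{x:c_x-B_x^+\le a+\ell\}$, and $\mu^-$ the mean of $\#\{x:c_x-B_x^-<a\}$. Summing over $i$ and $x$ gives $\mu^+\le C_1\mu^-+1$. By Chernoff's bounds, except with probability $e^{-\Omega(h)}$, the first count is at most $2\mu^++h$ and the second is at least $\mu^-/2-h$. This proves (3).

*Case $t+h\le N$.* Condition on $\mathcal F_{t+h}$, split $V_{t+h}$ into two halves, and treat each half separately. Let $c_x=d_{t+h}(x)$, and let $B_x$ count the neighbors of $x$ among $v_{t+h},\dots,v_{t+1}$. From the step at which $x$ itself is deleted, use independent Bernoulli($p$) variables in this count.

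Lemma 2 supplies $B_x^\pm$ w.o.p., with $\epsilon=O(\ell^{-4})$. Take $a=\delta_t$ in (3). A vertex with $c_x-B_x<\delta_t$ cannot lie in $V_t$, so there are at most $h$ such vertices. Hence the count in the lemma is $O(h)$.

*Case $t+h>N$.* Put $\ell'=\ell+h$ and $h'=\ell'^3=O(\ell^9)$. Fix a set $Z$ of $h'$ vertices, and condition on $G-Z$. For $x\notin Z$ we have $d_N(x)=c_x-B_x$, where $c_x$ is fixed and $B_x$ counts the non-neighbors of $x$ in $Z$. These counts are independent $\mathrm{Bin}(h',q)$ variables.

Apply (3) with $\ell'$, $h'$ and $a=\delta_t$. At most $h$ vertices have $d_N(x)<\delta_t$, since none of them lies in $V_t$. So $O(\ell^9)$ vertices have $d_N(x)\le\delta_t+\ell'$, and these include all the vertices counted in the lemma.

A union bound over $t$ and $\ell$ completes the proof. □

### 4.3 Good Graphs

Fix a constant $A_0$, and let $Q$ be an integer with $\log N\le Q\le N^{1/63}$. Put

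$$L=Q^6,\qquad M=Q^{63},\qquad\sigma=\sqrt{\log N\log Q},\qquad W_t=\{v_{t-1},\dots,v_{t-L}\}.$$

Divide the positions $1,\dots,N$ into consecutive *blocks* of length $M$, the last possibly shorter. Two vertices are *close* if their positions lie in the same or adjacent blocks, and *far* otherwise.

**Lemma 6** *With suitable constants, w.o.p. $G$ has the following properties. We then call it good.*

* **(P1)** *For $t>M$, every $y\in V_{t-L-1}$ has $pL+O(Q^4)$ neighbors in $W_t$.*
* **(P2)** *For $t>M$ and $x'\in W_t$, the number of vertices in $V_{t-L-1}$ adjacent to $v_t$ but not to $x'$ is $pqt+O(t^{2/3})$. So is the number adjacent to $x'$ but not to $v_t$.*
* **(P3)** *For every $s$, only $O(Q^{36})$ vertices $x\in V_s$ have $d_s(x)\le\delta_s+2Q^3$.*
* **(P4)** *If $X,Y$ are disjoint sets of at most $A_0\log N$ vertices each, with all positions in at most three consecutive blocks, then $e(X,Y)\le p|X||Y|+C\sigma\sqrt{|X||Y|}$.*

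**Proof:** For (P1), fix $y$ and $t$. At each step $s=t-1,\dots,t-L$ that $y$ survives, it is adjacent to $v_s$ with conditional probability $p+O(t^{-1/3})$. By Azuma's inequality, a deviation of $Q^4$ has probability $e^{-\Omega(Q^2)}$.

For (P2), write $x'=v_s$. The neighbors of $v_t$ in $V_{s-1}$ form an $\mathcal F_s$-measurable set of size $pt+O(t^{2/3})$. Apply (2), with $w=v_s$, to this set and to its complement in $V_{s-1}$. Passing to $V_{t-L-1}$ changes each count by at most $L$.

Property (P3) is Lemma 5 with $\ell=2Q^3$.

For (P4), the positions lie in an interval $J=(t-3M,t]$ with $M\le t\le N$. Choose a position $s\in J$ that maximizes $d_t(v_s)$. A vertex $z\in V_t$ with $d_t(z)\le d_t(v_s)$ either lies in $V_t\setminus V_s$ or satisfies $d_s(z)\le\delta_s+3M$. By Lemma 5, there are at most $M'=3M+(3M)^{12}$ such vertices.

Let $Z_t$ consist of the $\min(t,M')$ vertices of smallest degree in $G[V_t]$, with ties broken by label. We have shown that w.o.p. $Z_t$ contains every vertex with position in $J$. The set $Z_t$ is $\mathcal F_t$-measurable.

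Condition on $\mathcal F_t$, with $t$ balanced, and fix $X,Y\subseteq Z_t$. Expose and remove the vertices of $X$ one at a time. The remaining graph stays uniform given its degrees, which are 2-balanced. By Lemma 2, outside an event of probability $\exp(-\Omega(Q^{21}))$, the count $e(X,Y)$ is at most a $\mathrm{Bin}(|X||Y|,\,p+O(Q^{-21}))$ variable.

By Hoeffding's inequality, this variable exceeds the bound in (P4) with probability at most $e^{-C^2\sigma^2}$. There are $e^{O(\sigma^2)}$ choices of $t,X,Y$. For large $C$, the union bound is $O(e^{-\sigma^2})=O(N^{-\log Q})$. □

## 5 Switchings that Preserve the Peeling Record

So far we have exposed the graph as peeling proceeds. We now condition on the completed record, and show that far pairs still behave, for upper bounds, almost like independent edges.

Let $xy$ be an edge between far vertices, where $x=v_t$ is deleted before $y$. Then $t>M$ and $y\in V_{t-L-1}$. Choose

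- $x'\in W_t$ not adjacent to $y$;
- $y'\in V_{t-L-1}$ adjacent to $x'$ but not to $x$, such that $d_s(y')\ge\delta_s+2$ for all $t-L\le s<t$.

An *admissible switching* replaces the edges $xy,\ x'y'$ by $xy',\ x'y$. No condition is placed on the degrees of $x$ or $y$. This is essential, because these two vertices will not be ours to choose.

**Lemma 7** *An admissible switching preserves the peeling record and the number of edges. It changes each degree in each $G[V_s]$ by at most 1.*

**Proof:** Write $x'=v_{t'}$, and compare the two graphs on the sets $V_s$ of the original run.

For $s\ge t$, all four vertices are present and no degree changes. For $s<t'$, no altered pair lies inside $V_s$.

For $t'\le s<t$, the only changes are that $y$ gains one neighbor and $y'$ loses one. Neither of them is $v_s$, and the degree of $y'$ stays above $\delta_s$. So $v_s$ is still the first vertex of minimum degree, and that degree is still $\delta_s$.

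By downward induction on $s$, the two runs agree. □

Let $\mathcal G_j$ be the set of graphs obtainable from a good graph by at most $j$ admissible switchings. For $j\le Q^3$, these graphs satisfy (P1) and (P2) with larger constants. By (P3) and Lemma 7, they also satisfy

$$\#\{z\in V_s:d_s(z)\le\delta_s+1\}=O(Q^{36})\quad\text{for all }s. \tag{4}$$

**Lemma 8** *There is $p'=p+O(Q^{-2})$, with $p'\ge p$, for which the following holds. Let an event $\mathcal E$ specify the peeling record, the rows of the vertices in a set $T_0$, and the status of some pairs inside a set $Y_0$, where $|T_0|+|Y_0|\le2Q^3$. Let $x,y\in Y_0\setminus T_0$ be far, with $xy$ not among the specified pairs. Then for $j<Q^3$,*
$$\Pr[\{xy\in G\}\cap\mathcal E\cap\mathcal G_j]\le p'\,\Pr[\mathcal E\cap\mathcal G_{j+1}].$$

**Proof:** Name the vertices so that $x=v_t$ is deleted first. Put
$$\mathcal A=\{xy\in G\}\cap\mathcal E\cap\mathcal G_j,\qquad \mathcal B=\{xy\notin G\}\cap\mathcal E\cap\mathcal G_{j+1}.$$

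Use only admissible switchings at $xy$ with $x',y'\notin T_0\cup Y_0$. No altered pair meets $T_0$, and only $xy$ lies inside $Y_0$. By Lemma 7, such a switching takes a graph in $\mathcal A$ to an equally probable graph in $\mathcal B$.

By (4), the degree condition excludes $O(LQ^{36})=O(Q^{42})=O(t^{2/3})$ choices of $y'$. By (P1) and (P2), each graph in $\mathcal A$ therefore has at least
$$(qL-O(Q^4))\,(pqt-O(t^{2/3}))$$
such switchings.

In the resulting graph, $x'$ is adjacent to $y$, and $y'$ is adjacent to $x$ but not to $x'$. So each graph in $\mathcal B$ arises in at most
$$(pL+O(Q^4))\,(pqt+O(t^{2/3}))$$
ways.

Hence $\Pr[\mathcal A]\le(p/q)(1+O(Q^{-2}))\Pr[\mathcal B]$. This rearranges to $\Pr[\mathcal A]\le p'(\Pr[\mathcal A]+\Pr[\mathcal B])$. Finally, $\mathcal A$ and $\mathcal B$ are disjoint subsets of $\mathcal E\cap\mathcal G_{j+1}$. □

Now fix a $Q$-search, a set $I$ of query indices and a set $P$ of positions, with $1\le n=|I||P|\le Q^3$. Call $(i,s)\in I\times P$ *live* if $v_s\notin\{u_1,\dots,u_i\}$ and the vertices $u_i,v_s$ are far. Let $F$ be the number of live pairs, and let $F_1$ be the number of them for which $u_iv_s$ is an edge. Write
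$$D(a\|p)=a\log\frac ap+(1-a)\log\frac{1-a}{1-p}.$$

**Lemma 9** *For $m\ge0$ and $p'<a\le1$,*
$$\Pr[G\text{ good},\ F_1=F\ge m]\le (p')^m, \tag{5}$$
$$\Pr[G\text{ good},\ F_1-p'F\ge(a-p')n]\le e^{-nD(a\|p')}. \tag{6}$$

**Proof:** Let $\lambda\ge0$ and $\psi=1+p'(e^\lambda-1)$. List the pairs of $I\times P$ in a fixed order with $i$ nondecreasing. Give a live pair the factor $e^\lambda/\psi$ if it is an edge, and $1/\psi$ if it is not. Give every other pair the factor 1. Let $\Pi_l$ be the product of the first $l$ factors.

Suppose that the $l$-th pair is $(i,s)$. Condition on the record, the rows of $u_1,\dots,u_{i-1}$, and the status of the earlier live pairs with index $i$. This determines $u_i$, the product $\Pi_{l-1}$, and whether $(i,s)$ is live.

If it is live, Lemma 8 applies with $T_0=\{u_1,\dots,u_{i-1}\}$ and $Y_0=\{u_i\}\cup\{v_{s'}:s'\in P\}$. Its factor equals $(1+(e^\lambda-1)\mathbf 1\{u_iv_s\in G\})/\psi$. Using also $\mathcal G_j\subseteq\mathcal G_{j+1}$, we obtain

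$$\mathbb E[\Pi_l\mathbf 1_{\mathcal G_j}]\le\mathbb E[\Pi_{l-1}\mathbf 1_{\mathcal G_{j+1}}]\qquad(j<Q^3).$$

Starting from $l=n$, $j=0$ and iterating gives
$$\mathbb E\big[e^{\lambda F_1}\psi^{-F}\mathbf 1_{\mathcal G_0}\big]\le1 .$$

Letting $\lambda\to\infty$ proves (5). For (6), note that $\psi e^{-\lambda p'}\ge1$ by Jensen's inequality, and that $F\le n$. On the event in (6) we therefore have $e^{\lambda F_1}\psi^{-F}\ge e^{\lambda an}\psi^{-n}$. Optimizing over $\lambda$ proves (6). □

## 6 Search after Peeling

### 6.1 Cliques

**Theorem 1** *For fixed $p$ there is a constant $C$ such that, for $\log N\le Q\le N$ and every $Q$-search, w.o.p. every clique in $T$ has at most*
$$\log_bN+C\sqrt{\log N\log Q}$$
*vertices.*

We split a clique into an early part and a late part, in the spirit of [8, 12]. The early part can be named by query indices, which is much cheaper than naming its vertices.

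**Proof:** By a first-moment bound, w.o.p. $G$ has no clique larger than $3\log_bN$. This settles the case $Q>N^{1/63}$. Otherwise, take $A_0=3/\log b$, and assume also that $G$ is good.

Apply (P4) to two equal halves of a clique whose positions lie in three consecutive blocks. This shows that every such clique has at most $k_0$ vertices, for an integer $k_0=O(\sigma)$. For a large constant $C_2$, put
$$r=\lceil C_2\sigma\rceil,\qquad k=\lceil\log_bN\rceil+k_0+r.$$
Then $kr=O(\log^2N)$, so $kr\le Q^3$ and $(p'/p)^{kr}=O(1)$.

Suppose that $T$ contains a clique of size $k+r$. Let $I$ be the query indices of its first $k$ vertices in query order, and let $P$ be the positions of the other $r$. Each of those $r$ vertices is close to at most $k_0$ vertices of the clique. So $F_1=F\ge r(k-k_0)$.

By (5) and a union bound over $I$ and $P$, this has probability at most
$$Q^kN^r(p')^{r(k-k_0)}=O\big(Q^kp^{r^2}\big).$$

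Since $\log Q\le\sigma$, we have $k\log Q\le(C_2+O(1))\sigma^2$. On the other hand, $r^2\ge C_2^2\sigma^2$. For large $C_2$, the probability is $O(e^{-\sigma^2})=N^{-\omega(1)}$. □

The range $Q=N^{o(1)}$, in which the bound is $(1+o(1))\log_bN$, cannot be enlarged to $Q=N^\varepsilon$ for any fixed $\varepsilon\in(0,1)$. As in [6], run naive greedy until at most $Q/2$ common neighbors remain, query them all, and add a maximum clique among them. This gives $(1+\varepsilon-o(1))\log_bN$ vertices.

### 6.2 Near-Cliques

Jagota also proposed ρ-annealing as a way to find large near-cliques. For these we obtain the exact leading-order limit of search after peeling. Define

$$f(x)=\max\{a\in[p,1]:xD(a\|p)\le1\},\qquad\theta(c)=2\int_0^1u\,f(cu)\,du .$$

Both functions are continuous. The function $\theta$ equals 1 for $c\le1/\log b$, and then decreases strictly toward $p$.

**Theorem 2** *Fix $p$ and $c,\varepsilon>0$, and let $k=\lfloor c\log N\rfloor$.*

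*(a) If $Q=N^{o(1)}$, then for every $Q$-search, w.o.p. every $k$-subset of $T$ has density at most $\theta(c)+\varepsilon$.*

*(b) There is a $k$-search that ignores the record and w.o.p. finds a $k$-set of density at least $\theta(c)-\varepsilon$.*

Part (b) is the greedy bound that Das Sarma, Deshpande and Kannan [5] gave for $p=1/2$. We include its short proof to show that (a) is sharp.

**Proof:** (a) We may assume that $Q\ge\log N$ and that $G$ is good with $A_0=c$. Fix a large integer $h$, and put $r=\lfloor k/h\rfloor$. We claim that w.o.p., for $1\le i<h$,

$$e(X,Y)\le\big(f(ic/h)+\varepsilon/2\big)\,ir^2 \tag{7}$$

whenever $X,Y\subseteq T$, $|X|=ir$, $|Y|=r$, and all of $X$ is queried before any of $Y$.

Put $a=f(ic/h)+\varepsilon/4$ and $n=ir^2$. If $a>1$, there is nothing to prove. Otherwise $(ic/h)D(a\|p)>1$, so $nD(a\|p')\ge(1+\Omega(1))\,r\log N$.

The indices of $X$ and the positions of $Y$ can be chosen in at most $Q^kN^r=\exp((1+o(1))r\log N)$ ways. By (6), w.o.p. for every such choice, the $F$ far pairs between $X$ and $Y$ contain at most $p'F+(a-p')n$ edges.

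For the close pairs, let $Y_j$ be the part of $Y$ in block $j$, and let $X_j$ be the part of $X$ in blocks $j-1,j,j+1$. By (P4) and Cauchy–Schwarz, the close pairs contain at most

$$p(n-F)+C\sigma\sum_j\sqrt{|X_j||Y_j|}\le p(n-F)+C\sigma\sqrt{3n}$$

edges. The last term is $o(n)$, because $\sigma=o(\log N)$. Adding the two bounds proves (7).

Now cut any $k$-subset of $T$, in query order, into $h$ groups of size $r$ and fewer than $h$ leftover vertices. Apply (7) to each group and the union of the earlier groups. The pairs not counted form an $O(1/h)$ fraction of all pairs. So the density is at most

$$\frac2{h^2}\sum_{i<h}i\,f(ic/h)+\frac\varepsilon2+O(1/h),$$

which is below $\theta(c)+\varepsilon$ for large $h$.

(b) Assume $\varepsilon<1$, and take $k$ disjoint vertex sets of size $\lfloor N/k\rfloor$. Having chosen $j$ vertices, choose and query a vertex of the next set that has the most neighbors among them. The candidates' counts are independent $\mathrm{Bin}(j,p)$ variables.

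Put $a=\max\{p,\ f(j/\log N)-\varepsilon/2\}$. By convexity of $D(\cdot\|p)$, we have $jD(a\|p)\le(1-\varepsilon/2)\log N$. By Stirling's formula, each candidate has at least $aj$ neighbors with probability at least $N^{-1+\varepsilon/2-o(1)}$. So w.o.p. some candidate does. Summing over $j$ gives density at least $\theta(c)-\varepsilon/2-o(1)$. □

For $\alpha\in(p,1)$, define $c_\alpha$ by $\theta(c_\alpha)=\alpha$. By Jensen's inequality, $D(\theta(c)\|p)<2/c$. The inequality is strict because $xD(f(x)\|p)<1$ for small $x$. Hence $c_\alpha<2/D(\alpha\|p)$.

The largest set of density at least $\alpha$ in $G$ has $(2/D(\alpha\|p)+o(1))\log N$ vertices with high probability [1]. So at every density in $(p,1)$, a search with $N^{o(1)}$ rows misses the optimum by a constant factor.

## 7 ρ-annealing

**Theorem 3** *Fix $p$ and $\beta>0$. Let $\gamma_1<\dots<\gamma_R$ be a schedule of any length, chosen independently of $G$, with $|\gamma_i-p/q|\ge\beta$ for all $i$. Then w.o.p. ρ-annealing has the following properties.*

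*(a) The stages with $\gamma_i<p/q$ make no switch, and the whole run makes at most $N+(\log N)^{O(1)}$ switches.*

*(b) The clique returned has $\log_bN+O(\sqrt{\log N\log\log N})$ vertices.*

*(c) For fixed $\alpha\in(p,1)$ and $\varepsilon>0$, every stage with $\gamma_i/(1+\gamma_i)\ge\alpha$ ends in a state with at most $(c_\alpha+\varepsilon)\log N$ vertices.*

*These conclusions hold simultaneously for any $N^{O(1)}$ such runs on the same graph.*

**Proof:** Put $\alpha_i=\gamma_i/(1+\gamma_i)$. There is a constant $\eta\in(0,q/3)$ such that $|\alpha_i-p|\ge3\eta$ for all $i$.

*The early stages.* W.o.p. all degrees in $G$ are $(p+o(1))N$. By (1), the state $V$ is then stable whenever $\alpha_i<p$.

*The first stage with $\alpha_i>p$ begins by peeling.* Put $m=\lceil\log^{64}N\rceil$. We claim that w.o.p.

$$d(v_s,V_t)\le(p+2\eta)t\quad\text{for all }s>t\ge m. \tag{8}$$

Use Lemma 9 with $Q=\lceil\log N\rceil$, a search whose first query is $v_s$, and $I=\{1\}$. Let $P$ be an interval of $Q^2$ positions, all below $s-2M$. Then every pair in $I\times P$ is live.

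By (6) and a union bound over $s$ and $P$, w.o.p. $v_s$ has at most $(p+\eta)|P|$ neighbors in each such interval. Disjoint intervals of this kind cover all but $O(M)=o(t)$ of the positions $1,\dots,t$. This proves (8).

Consider the state $V_t$ with $t>m$. By (8), every OFF unit has negative input and cannot switch. By Lemma 4, every ON unit has negative input, and the most negative inputs belong to the vertices of minimum degree. So descent coincides with peeling, under the same tie-breaking orders, until it reaches $V_m$.

*The rest of the run is short.* By a union bound, w.o.p. every set of at least $C_3\log N$ vertices has density at most $p+\eta$. By (1), at every remaining stage such a set satisfies
$$\frac{E(S)}{1+\gamma_i}\ge2\eta\binom{|S|}2-|S|.$$
Every set satisfies $E(S)/(1+\gamma_i)\le|S|^2/2$. So a descent that starts from at most $m$ vertices visits only sets of size $O(m)$. Its energy decreases strictly and is determined by the pair $(|S|,e(S))$. It therefore makes $O(m^3)$ switches.

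In a stable state, every ON unit has $d(v,S)\ge\alpha_i(|S|-1)-1$. So a stable state with $|S|\ge2$ has

$$\text{density at least }\alpha_i-\frac1{|S|-1}. \tag{9}$$

Hence $|S|<C_3\log N\le m$, and the same argument applies to the next stage.

It remains to count the stages in which anything happens. Suppose that a state of size at most $m$ is stable at $\gamma_{i-1}$ but not at $\gamma_i$. Then some input vanishes at a value of $\gamma$ in $[\gamma_{i-1},\gamma_i]$. That value has the form $(j+w_0)/j'$, with integers $0\le j\le m$ and $1\le j'\le m$. There are $O(m^2)$ such values, and each lies in at most two of the intervals. So there are $O(m^5)$ switches after $V_m$ is reached, which proves (a).

*The run is a search.* Given the record, query the vertices of $V_m$ and simulate the rest of the run. Query each new vertex when it switches ON, and stop at $Q=O(m^5)$ queries. W.o.p. this search completes the simulation, and all states from $V_m$ onward lie in $T$. Theorem 1 gives the upper bound in (b).

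For the lower bound, let $k\le\log_bN-3\log_b\log N$. The probability that some $k$-set has no common neighbor is at most
$$N^k(1-p^k)^{N-k}=\exp(-\Omega(\log^3N)).$$
So w.o.p. no maximal clique is this small.

For (c), put $k=\lfloor(c_\alpha+\varepsilon)\log N\rfloor$. By (9) and averaging, a stable state with at least $k$ vertices contains a $k$-set of density at least $\alpha-o(1)$. Since $\theta(c_\alpha+\varepsilon)<\alpha$, Theorem 2(a) excludes this w.o.p.

All failure probabilities are $N^{-\omega(1)}$, uniformly over schedules and tie-breaking orders. A union bound gives the last assertion. □

Parts (a) and (c) also locate the threshold that Jagota observed in the sizes of the intermediate stable states [11, Table IV]. As $|\rho|$ steps over $p/q$, the size falls from $N$ to $O(\log N)$. The value $p/q$ is 1 for $p=0.5$ and 9 for $p=0.9$, in agreement with that table.

## 8 Conclusion

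For fixed $p$, the complete peeling record of $G(N,p)$ gives no leading-order advantage to a search that reads $N^{o(1)}$ rows, either for cliques or for near-cliques of logarithmic size. In particular, $SD(V)$ and ρ-annealing with a schedule bounded away from $\rho=-p/q$ find asymptotically half of a maximum clique, as naive greedy does. Slower schedules of this kind and polynomially many restarts do not change this.

The results are asymptotic, and we have not optimized the exponents. They are compatible with the gains measured in [11] on a few hundred vertices. Umar, Barbier, Jonckheere and Sáenz [18] document how slowly such gains can fade for related heuristics.

Two questions remain open. The first concerns a stage run at $\rho=-p/q$, where our argument no longer shows that descent follows peeling. The second is whether the error term in Theorem 1 can be reduced to $O(\log Q)$.
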